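# Total Variation Approximation of the Sparse High-Dimensional LAD-Lasso by the Gaussian Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rates of convergence are known for the $\ell_1$-penalized least absolute deviations estimator (LAD-Lasso) when $p\ge n$, but little is known about its distribution. We show that its entire law, including the selected model, is close in total variation to the law of the least squares Lasso with Gaussian errors. We assume a bounded fixed design with a sparse Riesz condition, and independent, identically distributed errors with median zero and a positive Lipschitz density near zero. No moment, irrepresentable or minimum-signal condition is used.

Suppose there are $s$ nonzero coefficients and the penalty is a fixed multiple, greater than one, of $\sqrt{2n\log p}$. Then the distance tends to zero if $s^3\log p\,(\log p+\log^4n)=o(n)$. For $\log p\ge\log^4n$ this reads $s^3\log^2p=o(n)$, and an example shows that it cannot be weakened. The bound also covers smaller penalties, at which noise variables are selected, provided they are not too numerous. Under these conditions we obtain the asymptotic probability of sign recovery. Under a somewhat stronger growth condition we obtain post-selection confidence intervals that use no randomization.

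*Key words and phrases:* High-dimensional model, Lasso, local limit theorem, robust regression, selective inference, total variation.

## 1. Introduction

Let $X=(x_{ij})$ be a fixed $n\times p$ matrix with columns $x_j$, and suppose that
$$y=X\beta_0+\varepsilon, \tag{1.1}$$
where the errors are independent, with median zero and density $f$ near zero. The LAD-Lasso estimator $\widehat\beta$ minimizes
$$\|y-X\beta\|_1+\lambda\|\beta\|_1 . \tag{1.2}$$
Put $\sigma=1/\{2f(0)\}$ and let $g\sim N(0,I_n)$. By the *Gaussian Lasso* we mean the minimizer $\widetilde\beta$ of
$$\tfrac12\|X\beta_0+\sigma g-X\beta\|^2+\sigma\lambda\|\beta\|_1 , \tag{1.3}$$
where $\|\cdot\|$ is the Euclidean norm. In both problems, ties are broken by taking the lexicographically smallest minimizer.

Gao and Huang (2010) set out to carry the theory of the least squares Lasso over to (1.2), where the errors need no moments. They treated estimation consistency and sign consistency separately, following Meinshausen and Yu (2009) and Zhao and Yu (2006). For fixed $p$ they also gave a limit law of the type in Knight and Fu (2000), and they noted that it does not apply when $p$ grows. Their work suggests a broader question. Does the LAD-Lasso inherit *every* distributional property of the Gaussian Lasso, even when $p\gg n$?

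We show that it does for sufficiently sparse models, under the conditions on the design and the errors in Section 2. Theorem 1 bounds
$$d_{TV}(\widehat\beta,\widetilde\beta)=\sup_{\mathcal B}|P(\widehat\beta\in\mathcal B)-P(\widetilde\beta\in\mathcal B)|,$$
where $\mathcal B$ runs over all Borel subsets of $\mathbb R^p$. Theorem 2 shows that the resulting growth condition is exact, in the worst case, for ultrahigh-dimensional models with the usual penalty.

Much has been learned about (1.2) since 2010. Belloni and Chernozhukov (2011) and Wang (2013) established near-oracle rates. Fan, Fan and Barut (2014) proved asymptotic normality for weighted penalties, under conditions that make the selected model correct with high probability. These results do not describe the estimator when the selected model remains random. For least squares with Gaussian errors, the exact law was studied by Zhou (2014), Lee, Sun, Sun and Taylor (2016), and Ewald and Schneider (2020). Miolane and Montanari (2021) and Celentano, Montanari and Wei (2023) allow much denser signals, but they require Gaussian designs and use weaker notions of approximation.

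Two other lines of work are closer to ours. Tian and Taylor (2017) extended one pivot for the least squares Lasso to non-Gaussian errors. Their Lasso result assumes bounded sparsity, sub-Gaussian errors and a condition on the truncation interval. Portnoy (2012) approximated the density of unpenalized regression quantiles with nearly root-$n$ error, for fixed $p$ and under a Cramér-type condition on the design. We borrow his starting point: the exact density of Koenker and Bassett (1978), the Cauchy–Binet formula, and a small smoothing perturbation. We know of no earlier total variation approximation for (1.2) with $p>n$.

The difficulty is that the score $X'\mathrm{sign}(\varepsilon)$ is discrete, so its distance from $X'g$ is one. Moreover, an event defined by the selected model can be a union of superpolynomially many polyhedra, each of very small probability. Central limit theorems with additive error, such as those of Chernozhukov, Chetverikov and Kato (2017), cannot be summed over these pieces. We compare the pieces with a small *relative* error.

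Section 2 states the approximation and its sharpness. Section 3 gives consequences for model selection and inference. Section 4 contains remarks, and all proofs are in Section 5.

## 2. Distribution of the LAD-Lasso

Let $n\ge3$, $\bar p=\max(p,n)$ and $t=\lambda/\sqrt n$. We use the following conditions.

(A1) The $\varepsilon_i$ are independent and identically distributed with median $0$. On some interval $(-a_0,a_0)$ their law has a Lipschitz density $f$, and $f(0)>0$.

(A2) $|x_{ij}|\le b_0$ for all $i,j$, and $\|x_j\|^2=n$ for all $j$.

(A3) $\beta_0$ has at most $s$ nonzero entries, where $s\geq 1$, and $t^2\ge\log\bar p$.

Choose any $\kappa\in(0,1/2]$, which may depend on $n$, and define the effective model size
$$k=s+p\exp\{-(1-\kappa)t^2/2\}. \tag{2.1}$$
The second term accounts for variables that enter because of noise alone. The last condition is the sparse Riesz condition of Zhang and Huang (2008).

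(A4) There are constants $0<c_*\le c^*$ such that $c_*\|v\|^2\le\|Xv\|^2/n\le c^*\|v\|^2$ whenever $v$ has at most $d=\lceil Mk/\kappa^4\rceil$ nonzero entries.

**Theorem 1.** *There are an absolute constant $q$ and a constant $M=M(c_*,c^*)$ such that, under (A1)–(A4),*
$$d_{TV}(\widehat\beta,\widetilde\beta)\le C\Delta_n,\qquad \Delta_n=\kappa^{-q}\Big(\frac{k^3}{n}\Big)^{1/2}t\,(t+\log^2n). \tag{2.2}$$
*Here $C$ depends only on $b_0,c_*,c^*,a_0,f(0)$ and the Lipschitz constant of $f$.*

The bound is uniform over the sizes of the nonzero coefficients. It allows Cauchy errors, and it allows discrete designs such as matrices of signs. If $p\ge n$ and $k\le\sqrt n$, the lower bound on $t$ in (A3) holds automatically. Two ranges of the penalty are of interest.

* *Above the universal level.* If $t^2\ge(2+\epsilon)\log\bar p$ for a fixed $\epsilon>0$, a fixed $\kappa$ gives $k\le s+1$. When $t\ge\log^2n$ as well, the distance tends to zero provided $s^3\lambda^4=o(n^3)$.
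* *Below the universal level.* The choice $\kappa=t^{-2}$ gives $k\le s+2pe^{-t^2/2}$. Up to a factor of order $t$, the last term is the expected number of $j$ with $|x_j'g|>\lambda$. Suppose that $p\geq n$ is polynomial in $n$ and $t^2\le2\log p$. Then the distance tends to zero if this number and $s$ are both $O(n^{1/3-\epsilon})$. In this range any variable can be selected by chance.

The next result shows that the first condition is exact.

**Theorem 2.** *Let the errors have density $e^{-|x|}/2$. Let $s<p$ be a power of two such that $2s$ divides $n$. Suppose that $s\log\bar p=o(n)$ and $t^2\ge(2+\epsilon)\log\bar p$ for a fixed $\epsilon>0$. For large $n$ there are a design with entries $\pm1$ and a vector $\beta_0$ that satisfy (A1)–(A4), with $\kappa$ fixed, $k\le s+1$, $c_*=1/2$ and $c^*=3/2$, and for which*
$$d_{TV}(\widehat\beta,\widetilde\beta)\ge2\Phi\Big(\tfrac16\sqrt{s^3\lambda^4/n^3}\Big)-1-o(1).$$

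Here $\Phi$ is the standard normal distribution function. In this example the distance stays away from zero if $s^3\lambda^4/n^3$ does, and it tends to one if that ratio diverges. The irrelevant columns are orthogonal to the relevant ones, so an irrepresentable condition would not remove the restriction.

## 3. Model Selection and Inference

Let $S\neq\emptyset$ be the support of $\beta_0$, let $\eta_0=\mathrm{sign}(\beta_{0S})$, and let $P_S$ be the projection onto the columns of $X_S$. Put $w_0=X_S(X_S'X_S)^{-1}\eta_0$.

**Corollary 1.** *Suppose that (A1)–(A4) hold and $\Delta_n\to0$.*

(i) *The probability that $\mathrm{sign}(\widehat\beta)=\mathrm{sign}(\beta_0)$ equals*
$$P\Big(\max_{j\notin S}|x_j'\{(I-P_S)g+\lambda w_0\}|<\lambda\Big)\,P\Big(\mathrm{sign}\{\beta_{0S}+\sigma(X_S'X_S)^{-1}(X_S'g-\lambda\eta_0)\}=\eta_0\Big)+o(1).$$

(ii) *If $\max_{j\notin S}|x_j'w_0|\ge1$, this probability is at most $1/2+o(1)$.*

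(iii) *If $X'X=nI$, the law of $\widehat\beta$ is within $o(1)$ in total variation of a product law. Its factors are the laws of $N(\beta_{0j},\sigma^2/n)$ variables soft-thresholded at $\sigma\lambda/n$.*

Part (ii) shows that the irrepresentable condition is necessary for sign consistency at these penalties when $p\gg n$. Gao and Huang (2010) considered necessity for fixed $p$. The least squares counterpart is in Wainwright (2009).

We turn to inference. Let $A$ and $\eta$ be the support and signs of $\widehat\beta$, and put $\Omega=(X_A'X_A)^{-1}$. As in Lee et al. (2016), the target is $\beta^A=\Omega X_A'X\beta_0$, which is meaningful whether or not $A\supset S$. Estimate $\sigma$ by $\widehat\sigma=1/(2\widehat f)$, where
$$\widehat f=n^{-3/4}\sum_{i=1}^n\big(1-n^{1/4}|(y-X\widehat\beta)_i|\big)_+ .$$
For $j\in A$, truncate the law $N(\vartheta-\widehat\sigma\lambda(\Omega\eta)_j,\ \widehat\sigma^2\Omega_{jj})$ to the interval
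$$\big\{x:\ \mathrm{sign}\big(\widehat\beta_A+(x-\widehat\beta_j)\Omega_{\cdot j}/\Omega_{jj}\big)=\eta\big\}.$$
Let $\Pi_j(\vartheta)$ be its distribution function evaluated at $\widehat\beta_j$. Set $\Pi_j=0$ if any of these quantities is undefined.

**Corollary 2.** *Suppose that (A1)–(A4) hold and $t\Delta_n\to0$. Let $j\in A$ be chosen as a function of $(A,\eta)$. Uniformly over $\alpha\in[0,1]$ and over collections $\mathcal M$ of nonempty signed models,*
$$P\{\Pi_j(\beta^A_j)\le\alpha,\ (A,\eta)\in\mathcal M\}-\alpha P\{(A,\eta)\in\mathcal M\}\to0 .$$

Thus $\{\vartheta:\alpha/2\le\Pi_j(\vartheta)\le1-\alpha/2\}$ has asymptotic coverage $1-\alpha$, conditionally on any such selection event whose probability stays away from zero. Wang, Panigrahi and He (2024) obtain selective inference for quantile regression by smoothing the loss and randomizing the criterion. Their guarantee extends to heterogeneous errors and rare selection events. Corollary 2 does not, but it applies to the unmodified estimator (1.2) with $p\gg n$.

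## 4. Concluding Remarks

Under the conditions of Theorem 1, and when $\Delta_n\to0$, the error law affects the limiting behavior of the LAD-Lasso only through $f(0)$. Any probability statement about the Gaussian Lasso then holds for the LAD-Lasso up to a vanishing error.

The theorem concerns a nonrandom penalty, identically distributed errors and exactly sparse coefficients. It requires $s=o(n^{1/3})$, whereas Gao and Huang (2010) consider sign consistency up to nearly $n^{1/2}$. Theorem 2 shows that this restriction is unavoidable for the whole distribution. That theorem is a worst-case statement, and smooth symmetric densities or special designs may permit larger $s$. We have not optimized the exponent $q$.

## 5. Proofs

The proof of Theorem 1 has three steps.

*Step 1.* We add a small Gaussian linear term to (1.2). The densities of the perturbed estimator and of the Gaussian Lasso are then expressed as integrals over the faces of one polytope.

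*Step 2.* We compare these integrals by replacing the observations one block at a time. Given the other blocks, only a few of the $p$ constraints matter, so a local limit theorem in moderate dimension applies.

*Step 3.* We remove the perturbation. It moves the estimator by a short vector that is determined by information which leaves the estimator a smooth conditional density.

**Notation.** Put $Z=X/\sqrt n$, with columns $z_j$, and $\theta=\sqrt n\beta/\sigma$. Divide $y$ and $\varepsilon$ by $\sigma$, so that $f(0)=1/2$. The estimators $\widehat\theta$ and $\widetilde\theta$ minimize
$$\|y-Z\theta\|_1+t\|\theta\|_1\qquad\text{and}\qquad\tfrac12\|Z\theta_0+g-Z\theta\|^2+t\|\theta\|_1 .$$
Write $h=Z(\theta-\theta_0)$, and $\widetilde h$ for its value at $\widetilde\theta$. Let $G(x)=2P(\varepsilon_1\le x)-1$, applied coordinatewise to vectors. Near zero, $G'(x)=1+O(|x|)$. Until the end of the proof of Theorem 1, we assume that the errors have a density on the whole line. Set
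$$K=kt^2,\qquad m=\kappa t/8,\qquad \rho=(k^3/n)^{1/2}t(t+\log^2n),$$
$$d_0=\lceil M_0k/\kappa^2\rceil,\qquad N=\lceil2^{11}/\kappa^2\rceil,\qquad \ell=\frac{2Nb_0^2d}{c_*n},\qquad\gamma=4\ell\log n .$$
The constants $C_0$, $M_0$ and $C_1$ below depend only on $c_*$ and $c^*$, and $M$ is chosen after them.

We write $a\lesssim b$ for $a\le C\kappa^{-q'}b$ with $q'$ absolute, and $O(\rho)$ for a term whose absolute value is $\lesssim\rho$. The claim is that $d_{TV}\lesssim\rho$. We may assume that $\rho\le\kappa^q/C$ with $q$ and $C$ large, since otherwise (2.2) is trivial. Each of the finitely many $O(\rho)$ terms below is then as small as we need, and $n$ is large. We repeatedly use
$$d\le n\ell\lesssim k,\qquad \gamma\lesssim\ell K,\qquad \sqrt\ell\,K\lesssim\rho,\qquad Nm^2\ge32\log\bar p .$$
The *leverages* of a subspace are the diagonal entries of its projection matrix. By (A2) and (A4), the span of any $d$ columns of $Z$ has leverages at most $\ell$.

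**Lemma 1.** *The following results are known.*

(a) *(Boucheron, Lugosi and Massart (2013), Theorems 5.6 and 6.10, applied in succession.) Let $\xi$ have independent coordinates, each standard normal or supported in $[-1,1]$. If $\Psi$ is convex and $L$-Lipschitz, then $P\{\Psi(\xi)\ge E\Psi(\xi)+x\}\le2e^{-x^2/(32L^2)}$.*

(b) *(Brascamp and Lieb (1976).) Let $\xi$ have the standard normal density restricted to a convex subset of an affine subspace and normalized. All its exponential tilts have covariance at most $I$. Hence $P\{|v'(\xi-E\xi)|\ge x\}\le2e^{-x^2/(2\|v\|^2)}$.*

(c) *(Pajor and Tomczak-Jaegermann (1986).) A ball of radius $R$ in a subspace of $\mathbb R^n$ with leverages at most $\ell$ can be covered by $\exp(CR^2\ell\log n/\tau^2)$ sup-norm balls of radius $\tau$.*

(d) *(Symmetrization and contraction; Ledoux and Talagrand (1991).) Let $\phi_i$ be independent random functions that vanish at $0$ and are $L$-Lipschitz on the range of their arguments below. Then*
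$$E\sup_{\|\delta\|_1\le R}\Big|\sum_i\{\phi_i((Z\delta)_i)-E\phi_i((Z\delta)_i)\}\Big|\le CLR\sqrt{\log\bar p}.$$

(e) *(Second-order Stein formula; Bellec and Zhang (2021).) If $\phi:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $E\{g'\phi(g)-\mathrm{div}\,\phi(g)\}^2\le E\|\phi(g)\|^2+E\|\nabla\phi(g)\|_F^2$.*

### Step 1. Exact densities

To handle penalties below the universal level we use a device of Sun and Zhang (2013). Define
$$\Gamma(w)=\max_{|J|\le d}\Big\{\sum_{j\in J}(|z_j'w|-t+4m)_+^2\Big\}^{1/2}.$$
This function is convex and $\sqrt{c^*}$-Lipschitz. If $\Gamma(w)^2<dm^2$, then
$$\#\{j:|z_j'w|>t-3m\}\le\Gamma(w)^2/m^2. \tag{5.1}$$
Suppose $\xi$ is centered and sub-Gaussian with variance proxy $1+\gamma$. Since $(t-4m)^2\ge(1-\kappa)t^2$ and $\gamma t^2\le1$, integrating the tail of each $z_j'\xi$ gives
$$E\Gamma(\xi)^2\le Cpe^{-(1-\kappa)t^2/2}\le Ck. \tag{5.2}$$

**Lemma 2.** *Let $\Theta=\{\theta:\|\theta\|_0\le d_0,\ \|\theta-\theta_0\|\le C_0\sqrt K\}$. For suitable $C_0$ and $M_0$ and all large $M$, with probability at least $1-n^{-3}$ the Gaussian Lasso is unique and belongs to $\Theta$.*

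**Proof.** By (5.2) and Lemma 1(a), $\Gamma(g)\le C\sqrt K$ with the stated probability. Let $\delta=\widetilde\theta-\theta_0$. The Karush–Kuhn–Tucker (KKT) conditions give
$$\|Z\delta\|^2+t\|\delta\|_1\le g'Z\delta+2t\sqrt s\|\delta\|.$$
By (5.1), $g'Z\delta\le(t-3m)\|\delta\|_1+\Gamma(g)\|\delta\|$. Therefore
$$\|Z\delta\|^2+3m\|\delta\|_1\le C\sqrt K\|\delta\| .$$
Split $\delta$ into groups of $d$ coordinates in decreasing order of size, as in Bickel, Ritov and Tsybakov (2009). For large $M$ this yields
$$\|Z\delta\|\ge\sqrt{c_*}\|\delta\|-2\sqrt{c^*/d}\,\|\delta\|_1\ge\sqrt{c_*}\|\delta\|/2.$$
Thus $\|\delta\|$, $\|\widetilde h\|$ and $\Gamma(g-\widetilde h)$ are at most $C\sqrt K$. By (5.1), at most $d_0$ indices satisfy $|z_j'(g-\widetilde h)|=t$. All minimizers have the same fit and are supported on these linearly independent columns. ∎

For $\theta\in\Theta$ we have $\|h\|\le\sqrt{c^*}C_0\sqrt K$ and $\|h\|_\infty\lesssim\sqrt{\ell K}$.

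Let $\theta$ have support $A$ and signs $\eta$, with $|A|<d$. Define the convex sets
$$F=\{w\in\mathbb R^n:Z_A'w=t\eta,\ |z_j'w|<t\text{ for }j\notin A\},\qquad F^\circ=F\cap\{\Gamma\le C_1t\sqrt{d_0}\}.$$
We take $M$ so large that, by (5.1),
$$\#\{j:|z_j'w|>t-3m\}\le d\quad\text{for }w\in F^\circ. \tag{5.3}$$
For a random vector $W$ with a continuous density, put
$$\mu(W;H)=E[\mathfrak d(Z_A'W-t\eta)1\{W\in H\}],$$
where $\mathfrak d$ is the Dirac function. Precisely, $\mu(W;H)$ is $\det(Z_A'Z_A)^{-1/2}$ times the surface integral of the density of $W$ over $H\cap\{Z_A'w=t\eta\}$. By Fubini's theorem it can be computed conditionally on some coordinates of $W$, provided the remaining rows of $Z_A$ have full column rank. The symbol $d\theta$ denotes the sum, over $(A,\eta)$, of Lebesgue measure on the corresponding orthant of $\mathbb R^A$.

If $g=h+w$ with $w\in F$, then $\theta$ is the unique Gaussian Lasso. Equality in an inactive constraint is a null event, because $Z_{A\cup\{j\}}$ has full rank. The change of variables $g\mapsto(\theta_A,w)$ shows that, on $\{\|\theta\|_0<d\}$, the density of $\widetilde\theta$ is
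$$\det(Z_A'Z_A)\,\mu(g-h;F). \tag{5.4}$$
In this formula the variable of integration over $F$ is the residual $g-\widetilde h$.

For $v\in\mathbb R^p$ let
$$L_v(\theta)=\|y-Z\theta\|_1+t\|\theta\|_1-v'\theta.$$
A *cell* consists of a pair $(A,\eta)$, a set $I$ of $|A|$ observations for which $Z_{IA}$ is invertible, and signs $u_i=\pm1$ for $i\notin I$. Given a cell, define $u_I$ by $Z_A'u+v_A=t\eta$. The cell is *admissible* for $v$ if $|u_i|<1$ for $i\in I$ and $|z_j'u+v_j|<t$ for $j\notin A$. Admissibility does not involve $y$.

Define $\theta$ by $\theta_A=Z_{IA}^{-1}y_I$ and $\theta_{A^c}=0$. We say that $y$ *lies in* the cell if $\mathrm{sign}(\theta_A)=\eta$ and $e_i:=u_i(y-Z\theta)_i>0$ for $i\notin I$. On this event, as in Koenker and Bassett (1978), the pair $(\theta_A,(e_i)_{i\notin I})$ has density
$$|\det Z_{IA}|\prod_{i\in I}f(h_i)\prod_{i\notin I}f(h_i+u_ie_i). \tag{5.5}$$

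**Lemma 3.** (i) *If $y$ lies in a cell admissible for $v$, then $\theta$ is the only minimizer of $L_v$. In particular, $y$ lies in at most one such cell.*

(ii) *Let $v^0=-(\epsilon,\epsilon^2,\dots,\epsilon^p)$, with $\epsilon>0$ sufficiently small and nonrandom. Almost every $y$ lies in a cell admissible for $v^0$, and the corresponding $\theta$ is $\widehat\theta$.*

**Proof.** For (i), the increment $L_v(\theta+\delta)-L_v(\theta)$ is at least
$$\sum_{i\in I}(1-|u_i|)|(Z\delta)_i|+\sum_{j\notin A}(t-|z_j'u+v_j|)|\delta_j|,$$
which vanishes only at $\delta=0$.

For (ii), take an extreme point of the compact set of minimizers of $L_{v^0}$. Let $A$ be its support and $I$ its set of zero residuals. Extremality forces $Z_{IA}$ to have full column rank. If $|I|>|A|$, then $y_I$ belongs to a proper subspace, which is a null event. The KKT conditions now give admissibility with weak inequalities.

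Each quantity appearing in these inequalities is a nonconstant polynomial in $\epsilon$, and there are finitely many cells. So for small $\epsilon$ no equality occurs, and the admissible cells do not depend on $\epsilon$. The same $\theta$ therefore minimizes $L_{v^0}$ for all small $\epsilon$. This makes it the lexicographically smallest minimizer of $L_0$. ∎

Let $\zeta\sim N(0,\gamma I_n)$ be independent of $y$, and put $v^1=Z'\zeta$. If $y$ lies in a cell admissible for $v^1$, let $\theta^1$ and $u^1$ be the corresponding vectors. Otherwise set $\theta^1=0$. Let $\mathcal E$ be the event that such a cell exists, $\theta^1\in\Theta$ and $u^1+\zeta\in F^\circ$.

For a given cell, the probability over $\zeta$ that it is admissible with $u+\zeta\in F^\circ$ is
$$|\det Z_{IA}|\int_{(-1,1)^I}\mu(u+\zeta;F^\circ)\,du_I .$$
Multiply this by (5.5), integrate over the $e_i$, and sum over the cells. We obtain
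$$P(\mathcal E,\theta^1\in\mathcal B)=\int_{\mathcal B\cap\Theta}\ \sum_{|I|=|A|}\det(Z_{IA})^2\Big\{\prod_{i\in I}2f(h_i)\Big\}\mu(U^I+\zeta;F^\circ)\,d\theta . \tag{5.6}$$
Here $U^I$ has independent coordinates. They are uniform on $(-1,1)$ for $i\in I$, and take the values $\pm1$ with mean $-G(h_i)$ for $i\notin I$.

### Step 2. Comparison on a face

We first prove a local limit theorem that needs no non-lattice condition. High frequencies are handled by a positive-definiteness argument of the kind used by Banaszczyk (1993).

**Lemma 4.** *Let $Q$ have $r\ge1$ orthonormal columns and at most $n$ rows $q_i$, with $\|q_i\|^2\le\ell$. Let $U_i\in[-1,1]$ be independent. For $i$ outside a set $I$, suppose that $U_i=\pm1$ and $|EU_i|\le\alpha$. Let $Y=U+\zeta$, where $\zeta$ is an independent normal vector with covariance $\gamma$ times the identity. If*
$$\epsilon_0:=r\sqrt\ell+r(\alpha^2+|I|\ell+\gamma)\le1/6,$$
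*then the density $\pi_Y$ of $Q'(Y-EY)$ satisfies*
$$\sup_x\big|(2\pi)^{r/2}\pi_Y(x)-e^{-\|x\|^2/2}\big|\le C(\epsilon_0+1/n).$$

**Proof.** Let $v_i=\mathrm{Var}(U_i)$, let $\chi_i$ be the characteristic function of $U_i-EU_i$, and write $b_i=q_i'\xi$. By Fourier inversion it suffices to show that
$$\int\Big|e^{-\gamma\|\xi\|^2/2}\prod_i\chi_i(b_i)-e^{-\|\xi\|^2/2}\Big|d\xi\le C(2\pi)^{r/2}(\epsilon_0+1/n).$$
For $i\notin I$ we have $|\chi_i(b)|=(1-v_i\sin^2b)^{1/2}\le1-\frac12v_i\sin^2b$.

Consider first $D=\{\xi:\max_i|b_i|\le1\}$. Put $m_i=\exp\{-v_i(b_i^2-b_i^4/3)/2\}$ for $i\notin I$, and $m_i=1$ for $i\in I$. On $D$, each $m_i$ dominates $|\chi_i(b_i)|$, $e^{-b_i^2/2}$ and $e^{-1/2}$. Also
$$\prod_im_i\le\exp\Big\{-\tfrac12(1-\alpha^2-|I|\ell)\|\xi\|^2+\tfrac16\min(1,\ell\|\xi\|^2)\|\xi\|^2\Big\}.$$
This is at most $Ce^{-\|\xi\|^2/2}$ if $\|\xi\|^2\le8r$. Otherwise it is at most $e^{-\|\xi\|^2/4}\le2^{-r}e^{-\|\xi\|^2/8}$. Thus $\prod_im_i$ is bounded on $D$ by $C(2\pi)^{r/2}$ times the sum of the $N(0,I_r)$ and $N(0,4I_r)$ densities.

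Use $|\chi_i(b)-e^{-b^2/2}|\le(1-v_i)b^2/2+C|b|^3$ and telescope the product. The integral over $D$ is at most
$$C(2\pi)^{r/2}\Big\{\gamma r+\sum_i(1-v_i)\|q_i\|^2+\sum_i\|q_i\|^3\Big\}\le C(2\pi)^{r/2}\epsilon_0 .$$

For the complement, let $w(\xi)=\prod_{i\notin I}(1-\frac12v_i\sin^2b_i)$. Each factor equals $1-v_i/4+(v_i/4)\cos2b_i$. Hence $w$ is nonnegative and is the characteristic function of some random vector $T$. The positive measure $\nu(d\xi)=w(\xi)e^{-\gamma\|\xi\|^2/2}d\xi$ satisfies
$$\int e^{x'\xi}\nu(d\xi)=(2\pi/\gamma)^{r/2}E\exp\Big(\frac{\|x\|^2-\|T\|^2+2\mathrm i\,x'T}{2\gamma}\Big)\le e^{\|x\|^2/(2\gamma)}\nu(\mathbb R^r).$$
Chernoff's bound gives $\nu(D^c)\le2ne^{-\gamma/(2\ell)}\nu(\mathbb R^r)=(2/n)\nu(\mathbb R^r)$. Since $w\le\prod_i m_i$ on $D$, it follows that $\nu(D^c)\le(4/n)\nu(D)\le C(2\pi)^{r/2}/n$. Finally, $D^c$ has standard normal probability at most $2/n$. ∎

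**Lemma 5.** *For a suitable $C_1$, every $\theta\in\Theta$ and every $I$ with $|I|=|A|$,*
$$\mu(U^I+\zeta;F^\circ)\ge\{1-O(\rho)\}\,\mu(g-G(h);F)-\bar p^{-4d_0}.$$

**Proof.** *Blocks.* Assign the observations independently and uniformly to $N$ blocks. By Hoeffding's inequality, some assignment satisfies
$$\max_{j,j'}|z_{Bj}'z_{Bj'}-z_j'z_{j'}/N|\le Ct/\sqrt n$$
for every block $B$. Fix such an assignment. Since $dt/\sqrt n\lesssim\rho$,
$$\|z_{Bj}\|^2\le2/N,\qquad\|Z_Bv\|^2\ge c_*\|v\|^2/(2N)\quad\text{if }\|v\|_0\le d. \tag{5.7}$$
In particular, the span of any $d$ columns of $Z_B$ has leverages at most $\ell$.

For $0\le l\le N$, let $W_l$ agree with $U^I+\zeta$ on the first $l$ blocks and with $g-G(h)$ on the others.

*A tail bound.* We claim that each $W=W_l$ satisfies
$$\mu(W;F\setminus F^\circ)\le\bar p^{-6d_0}. \tag{5.8}$$
We can write $W=\bar W+\bar\zeta$, with $\bar\zeta\sim N(0,\gamma I_n)$ independent of $\bar W$. Let $P_A$ project onto the span of $Z_A$, and let $b$ in this span solve $Z_A'(\bar W+b)=t\eta$. Integrating the Dirac function against $P_A\bar\zeta$ gives
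$$\mu(W;\Gamma>x)\le n^{d_0/2}E\big[e^{-\|b\|^2/(2\gamma)}1\{\Gamma(W-P_A\bar\zeta+b)>x\}\big].$$
On the indicated event, one of $\Gamma(W)$, $\sqrt{c^*}\|P_A\bar\zeta\|$ and $\sqrt{c^*}\|b\|$ exceeds $x/3$. We have $E\Gamma(W)\le C\sqrt K$ by (5.2) and $\|EW\|\le2\|h\|$. Also $E\|P_A\bar\zeta\|\le\sqrt{d_0}$. For $x=C_1t\sqrt{d_0}$ with $C_1$ large, Lemma 1(a) bounds the last display by $5n^{d_0/2}e^{-x^2/C}$. This proves (5.8).

*Reduction to few constraints.* Let $B$ be block $l+1$, write $G_B=G(h)_B$, and condition on the coordinates of $W=W_l$ outside $B$. Let $\mu_F$ and $\mu^\circ$ be the conditional masses of $F$ and $F^\circ$. We show that replacing $g_B-G_B$ by $Y=(U^I+\zeta)_B$ leaves $F$ a conditional mass of at least
$$\{1-O(\rho)\}\big(\mu^\circ-\mu_F/n-\bar p^{-6d_0}\big). \tag{5.9}$$
We may assume $\mu^\circ>0$. Let $\bar w\in F^\circ$ be the mean of $W$ under the normalized conditional measure on $F^\circ$, and set
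$$J=\{j:|z_j'\bar w|>t-3m\}.$$
Then $A\subset J$, and $|J|\le d$ by (5.3). Let $V\subset\mathbb R^B$ be the span of $Z_{BJ}$, with dimension $r$ and projection $P_V$. Put $a=P_Vg_B$. We discard three sets from $F^\circ$.

First, by Lemma 1(b) and (5.7), the set where $\max_j|z_j'(W-\bar w)|>m$ has mass at most $2pe^{-Nm^2/4}\mu^\circ$. On what remains, $|z_j'W|\le t-2m$ for all $j\notin J$.

Second, fix $j$ and consider the remaining points with $z_{Bj}'(g_B-a)>m$. Let $e$ be the unit vector along $z_{Bj}-P_Vz_{Bj}$, and let $L=m\sqrt{N/2}$. At these points $e'g_B>L$. The translation $g_B\mapsto g_B-Le$ fixes the constraints in $J$ and moves each other constraint by at most $m$, so it maps these points into $F$. It multiplies the normal density by at least $e^{L^2/2}$. Summing over $j$ and both signs, the points with $\max_j|z_{Bj}'(g_B-a)|>m$ have mass at most $2pe^{-Nm^2/4}\mu_F$.

Third, on $\{\|a\|^2>x\}$ the density of $a$ is at most $2^{r/2}e^{-x/4}$ times the normal density on $V$ with doubled variance. By (5.7), this set has mass at most $(2N/c_*)^{d/2}e^{-x/4}$. For $x=28dt^2$ this is at most $\bar p^{-6d_0}$.

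Let $w(a)$ be the vector $W$ with its block $B$ replaced by $a-G_B$. Call $a\in V$ *good* if

* $\|a\|^2\le28dt^2$;
* $w(a)$ satisfies the constraints of $F$ indexed by $J$;
* $|z_j'w(a)|\le t-m$ for $j\notin J$.

We have shown that the good values of $a$ have mass at least $\mu^\circ-\mu_F/n-\bar p^{-6d_0}$.

*Replacement of the block.* Suppose that $P_V(Y+G_B)=a$ is good and that
$$\max_j|z_{Bj}'(Y+G_B-a)|<m. \tag{5.10}$$
Then $W_{l+1}\in F$. So (5.9) follows if the density of $P_V(Y+G_B)$ at a good $a$, restricted to the event (5.10), is at least
$$\{1-O(\rho)\}(2\pi)^{-r/2}e^{-\|a\|^2/2}. \tag{5.11}$$
When $r=0$, densities are read as probabilities.

Let $\Lambda_i(x)=\log Ee^{xY_i}$. Tilt the law of $Y$ by $e^{a'Y}$, and write $E_a$ for the tilted expectation. The density in question is its tilted counterpart multiplied by
$$\exp\Big\{\sum_i\Lambda_i(a_i)+a'G_B-\|a\|^2\Big\}.$$
Both $\|a\|_\infty$ and $\|G_B\|_\infty$ are at most some $\alpha\lesssim\sqrt{\ell K}$. For $i\notin I$ we have $\Lambda_i'(0)=-G(h_i)$, and $|\Lambda_i''-1|\le C(\alpha^2+\gamma)$ on $[-\alpha,\alpha]$. For $i\in I$ we have $|\Lambda_i'(a_i)|\le C\alpha$ and $|\Lambda_i(a_i)|\le C\alpha^2$. Therefore
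$$\Big|\sum_i\Lambda_i(a_i)+a'G_B-\tfrac12\|a\|^2\Big|\lesssim\ell K^2\lesssim\rho,\qquad\|E_aY+G_B-a\|\lesssim\rho .$$
By Lemma 4, the tilted density without the restriction (5.10) is $\{1+O(\rho)\}(2\pi)^{-r/2}$.

If (5.10) fails, then $\pm z_{Bj}'(Y-E_aY)\ge3m/4$ for some $j$ and some sign. With $x=Nm/4$, the indicator of this event is at most
$$\exp[x\{\pm z_{Bj}'(Y-E_aY)-3m/4\}].$$
By Hoeffding's lemma and (5.7), this weight has tilted mean at most $e^{-Nm^2/16}\le\bar p^{-2}$. After normalization it changes the tilt from $a$ to $a\pm xz_{Bj}$, whose sup-norm is still $\lesssim\sqrt{\ell K}$. Lemma 4 bounds the density under that tilt by $C(2\pi)^{-r/2}$. Summing over $j$ and both signs, the restriction (5.10) removes at most $C(2\pi)^{-r/2}/\bar p$. This proves (5.11), and hence (5.9).

Integrate (5.9) over the coordinates outside $B$ and use (5.8). We get
$$\mu(W_{l+1};F)\ge\{1-O(\rho)\}\mu(W_l;F)-2\bar p^{-6d_0}.$$
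Iterate this $N\lesssim1$ times, and apply (5.8) to $W_N$. ∎

**Lemma 6.** *We have $P(\mathcal E^c)\lesssim\rho$ and $d_{TV}(\theta^1,\widetilde\theta)\lesssim\rho$.*

**Proof.** By the Cauchy–Binet formula, $\det(Z_{IA})^2/\det(Z_A'Z_A)$ is a probability distribution on the sets $I$. Under it, $i\in I$ with probability $(P_A)_{ii}$. For $\theta\in\Theta$,
$$\prod_{i\in I}2f(h_i)\ge1-C\sum_{i\in I}|h_i|,\qquad\sum_i(P_A)_{ii}|h_i|\le\sqrt{\ell d}\,\|h\|\lesssim\rho .$$
Counting signed supports gives $\int_\Theta\det(Z_A'Z_A)\,d\theta\le\bar p^{3d_0}$. Thus (5.6) and Lemma 5 imply
$$P(\mathcal E,\theta^1\in\mathcal B)\ge\{1-O(\rho)\}\int_{\mathcal B\cap\Theta}\det(Z_A'Z_A)\,\mu(g-G(h);F)\,d\theta-\frac1n .$$
By the change of variables in (5.4), the integral equals
$$E\big[1\{\widetilde\theta\in\mathcal B\cap\Theta\}\exp(-g'\phi-\|\phi\|^2/2)\big],\qquad\phi=G(\widetilde h)-\widetilde h .$$

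In the definition of $\phi$, clip each $\widetilde h_i$ to a small fixed interval around zero. This changes nothing on $\{\widetilde\theta\in\Theta\}$. Since $\widetilde h$ is a $1$-Lipschitz function of $g$, the vector $\phi$ is now Lipschitz in $g$ and has bounded coordinates. Almost everywhere on $\{\widetilde\theta\in\Theta\}$ we have $\nabla\widetilde h=P_A$, and so
$$\|\phi\|\le C\|\widetilde h\|_\infty\|\widetilde h\|\lesssim\rho,\qquad\|\nabla\phi\|_F\le C\sqrt\ell\,\|\widetilde h\|\lesssim\rho,\qquad|\mathrm{div}\,\phi|\le C\sum_i(P_A)_{ii}|\widetilde h_i|\lesssim\rho .$$
Elsewhere, on an event of probability at most $n^{-3}$, these three quantities are at most $Cn$. Lemma 1(e) gives $E|g'\phi|\lesssim\rho$.

Using $e^{-x}\ge1-x$, we conclude that $P(\mathcal E,\theta^1\in\mathcal B)\ge P(\widetilde\theta\in\mathcal B)-O(\rho)$ for every $\mathcal B$. Both assertions follow. ∎

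### Step 3. Removal of the perturbation

With $C_2$ a large constant, put
$$R_0=C_2\sqrt n\,\ell\log^2n,\qquad R_1=tR_0,\qquad\omega=\sqrt\ell R_1,\qquad\mathcal K=\{\theta:\|\theta-\theta_0\|\le2C_0\sqrt K\}.$$
The quantities $\sqrt KR_0$, $R_1$ and $\sqrt n\,\omega$ are all $\lesssim\rho$. When $y$ lies in a cell admissible for $v$, define the nearly active variables and the nearly interpolated observations by
$$J=\{j:|z_j'u+v_j|>t-m\},\qquad\mathcal N=I\cup\{i\notin I:e_i<\omega\}.$$

**Lemma 7.** *Fix $v$. Outside an event of probability $O(\rho)$, the following holds. If $y$ lies in an admissible cell with $|J|\le d$ and $\theta\in\mathcal K$, then $|\mathcal N|\le d+4n\omega$, and*
$$\sum_{i\in\mathcal N\setminus I}(u_i\Delta_i-e_i)_+\ge\frac{c\|\Delta\|^2}{\log n} \tag{5.12}$$
*for all $\Delta$ in the span of $Z_J$ with $R_0\le\|\Delta\|\le R_1$. Here $c>0$ is absolute.*

**Proof.** Choose a constant $a_1>0$ such that $P(\varepsilon_i>a_1)$ and $P(\varepsilon_i<-a_1)$ are at least $1/3$. Put $\varsigma_i=\mathrm{sign}(\varepsilon_i)1\{|\varepsilon_i|>a_1\}$. For a unit vector $\Delta=Z\delta$ with $\|\delta\|_0\le d$, the sum $\sum_i(\varsigma_i\Delta_i)_+^2$ has mean at least $1/3$. By Lemma 1(d), its largest deviation from the mean has expectation at most $Cdt/\sqrt n\lesssim\rho$.

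Under the hypotheses of the lemma $\|h\|_\infty<a_1$, so $\varsigma_i\ne0$ implies $i\notin I$ and $u_i=\varsigma_i$. By Markov's inequality we may therefore restrict attention to cells with
$$\sum_{i\notin I}(u_i\Delta_i)_+^2\ge\|\Delta\|^2/4\quad\text{on the span of }Z_J. \tag{5.13}$$

Condition on such a cell and on $\theta$. By (5.5) the $e_i$ are independent, and $x/2\le P(e_i\le x)\le2x$ for $0\le x\le\omega$. Chernoff's inequality gives the bound on $|\mathcal N|$ except with probability $1/n$.

Fix $R\in[R_0,R_1]$ and let $\|\Delta\|=R$. Terms with $u_i\Delta_i<R/(4\sqrt n)$ contribute at most $R^2/16$ to (5.13). Hence, for one of at most $C\log n$ dyadic levels $\tau\in[R/(4\sqrt n),\sqrt\ell R]$, at least $n_\tau=c'R^2/(\tau^2\log n)$ indices $i\notin I$ have $u_i\Delta_i\ge\tau$.

For each level, cover the ball of radius $R$ by sup-norm balls of radius $\tau/4$, using Lemma 1(c). If $\Delta^*$ is the center of a ball containing $\Delta$, then $\{i\notin I:u_i\Delta_i^*\ge3\tau/4\}$ has at least $n_\tau$ elements. For a fixed center with this property, at least $n_\tau\tau/16$ of these elements have $e_i\le\tau/4$, except with probability $\exp(-n_\tau\tau/64)$. Each of them contributes at least $\tau/4$ to (5.12), for a total of at least $c'R^2/(64\log n)$.

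It remains to take a union bound. Since $\tau\ge C_2\ell\log^2n/4$, the logarithm of the number of centers is at most $n_\tau\tau/128$ when $C_2$ is large. Also $n_\tau\tau\ge c'R/(\sqrt\ell\log n)\ge c'C_2\log n$. The total failure probability over all centers, levels and radii $R=2^lR_0\le R_1$ is therefore at most $1/n$. The left side of (5.12) is nondecreasing along rays, which covers the intermediate radii. ∎

**Proof of Theorem 1.** We consider the problems $L_{v^0}$ and $L_{v^1}$, taking $\epsilon\le\sqrt\gamma/2$ in Lemma 3. A superscript $\nu\in\{0,1\}$ marks quantities attached to $v^\nu$, so $\theta^0=\widehat\theta$. We work on the event that

* $\mathcal E$ holds;
* $\|v^0\|_\infty+\|v^1\|_\infty\le3t\sqrt\gamma$, which is at most $m/2$;
* the implication in Lemma 7 holds for both problems.

By Lemma 6, and Lemma 7 applied conditionally on $\zeta$, this event has probability $1-O(\rho)$. On it, each problem has a unique minimizer.

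*A local problem.* Fix $\nu$ and omit the superscript from its cell. For $\delta$ supported on $J$, put $\Delta=Z\delta$ and
$$D_\nu(\delta)=\sum_{i\in I}|\Delta_i|-\sum_{i\notin I}u_i\Delta_i+2\sum_{i\in\mathcal N\setminus I}(u_i\Delta_i-e_i)_++t\big(\eta'\delta_A+\|\delta_{A^c}\|_1\big)-\delta'v^{1-\nu}.$$
This convex function satisfies
$$D_\nu(\delta)\le L_{v^{1-\nu}}(\theta^\nu+\delta)-L_{v^{1-\nu}}(\theta^\nu), \tag{5.14}$$
with equality if $\|\Delta\|_\infty\le\omega$ and $|\delta_j|\le|\theta_j^\nu|$ for all $j\in A$. Admissibility gives
$$D_\nu(\delta)\ge2\sum_{i\in\mathcal N\setminus I}(u_i\Delta_i-e_i)_+-\|(v^1-v^0)_J\|\,\|\Delta\|/\sqrt{c_*}. \tag{5.15}$$

Suppose that $|J|\le d$ and $\theta^\nu\in\mathcal K$. Then
$$\|(v^1-v^0)_J\|\le3t\sqrt{d\gamma}\le6t\ell\sqrt{n\log n}.$$
By (5.12) and (5.15), $D_\nu>0$ on $\{\|\Delta\|=R_1\}$ when $C_2$ is large. By (5.14) and convexity, the minimizers of $L_{v^{1-\nu}}$ among vectors supported on $J$ exist and have $\|\Delta\|<R_1$.

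At such a point, the residuals outside $\mathcal N$ keep their signs. Any subgradient $u^*$ of $\|\cdot\|_1$ at the new residual vector therefore obeys
$$\|Z'(u^*-u)\|_\infty\le2b_0|\mathcal N|/\sqrt n\le m/4 . \tag{5.16}$$
The KKT conditions outside $J$ then hold strictly. Hence every such restricted minimizer is a global minimizer, and equals $\theta^{1-\nu}$.

*Localization.* The preceding argument applies to $\nu=1$, by $\mathcal E$ and (5.3). It shows that $\theta^0\in\mathcal K$, and that $Z'u^0+v^0$ and $Z'u^1+v^1$ differ by at most $m$ in sup-norm. Consequently the set
$$J^*=\{j:|z_j'u^0+v_j^0|>t-2m\}$$
contains $J^0\cup J^1$, and by (5.3) it has at most $d$ elements. So the argument also applies to $\nu=0$.

The set $J^*$ is independent of $\zeta$. Outside a further event of probability $1/n$, we thus have $\|(v^1-v^0)_{J^*}\|\le3\sqrt{d\gamma\log n}$. Then (5.12) and (5.15) give $D_\nu>0$ already on $\{\|\Delta\|=R_0\}$, for both values of $\nu$.

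*Conditioning.* Let $\mathcal F_\nu$ be the $\sigma$-field generated by $\zeta$, the cell of problem $\nu$, and the censored residuals $\min(e_i,\omega)$. The function $D_\nu$ is $\mathcal F_\nu$-measurable. Let $\mathcal G_\nu\in\mathcal F_\nu$ be the event that the cell exists, $\|v^\nu\|_\infty\le t$, $|J|\le d$, $|\mathcal N|\le d+4n\omega$, and $D_\nu>0$ on $\{\|\Delta\|=R_0\}$. We have shown that $P(\mathcal G_\nu)=1-O(\rho)$. On $\mathcal G_\nu$, let $\delta^\nu$ be the lexicographically smallest minimizer of $D_\nu$. It is $\mathcal F_\nu$-measurable, and $\|\delta^\nu\|\le R_0/\sqrt{c_*}$.

Set $e_i=0$ for $i\in I$. By (5.5), given $\mathcal F_\nu$, the vector $\theta_A^\nu$ has a density on its orthant proportional to $e^\psi$, where
$$\psi=\sum_{i\in\mathcal N}\log f(h_i+u_ie_i)+\sum_{i\notin\mathcal N}\log P\{u_i(\varepsilon_i-h_i)\ge\omega\}.$$
Consider the ball $\|\theta-\theta_0\|\le3C_0\sqrt K$. There the derivative of the $i$th term with respect to $h_i$ is bounded if $i\in\mathcal N$, and is within $C(|h_i|+\omega)$ of $-u_i$ otherwise. Since $Z_A'u=t\eta-v_A^\nu$, on $\mathcal G_\nu$ we have
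$$\|\nabla\psi\|\le C\big(t\sqrt d+\|h\|+\sqrt n\,\omega+|\mathcal N|\sqrt{d/n}\big)\lesssim\sqrt K .$$
A translation of length at most $\|\delta^\nu\|$, starting in $\mathcal K$, therefore changes $e^\psi$ by a factor $1+O(\rho)$.

*Two translations.* Let $T_\nu=\{|\theta_j^\nu|>|\delta_j^\nu|\text{ for all }j\in A\}$. Translation by $(\eta_j|\delta_j^\nu|)_{j\in A}$ maps the orthant into the set defining $T_\nu$. On $\mathcal G_\nu$ it follows that
$$P(T_\nu\mid\mathcal F_\nu)\ge\{1-O(\rho)\}P(\theta^\nu\in\mathcal K\mid\mathcal F_\nu).$$
Thus $T_0$ and $T_1$ both hold with probability $1-O(\rho)$.

On $T_\nu$, equality holds in (5.14) at $\delta^\nu$. So $\theta^\nu+\delta^\nu$ is a restricted minimizer, and equals $\theta^{1-\nu}$. In particular $A^\nu\subset A^{1-\nu}$. Using both values of $\nu$, we find that with probability $1-O(\rho)$ the two supports coincide and $\theta^1=\theta^0+\delta^0$.

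Let $\mathcal H\in\mathcal F_0$ be the part of $\mathcal G_0$ on which $\delta^0$ is supported on $A^0$. Translation by $-\delta^0$ maps the set defining $T_0$ into the orthant. For every $\mathcal B$, therefore,
$$\begin{aligned}P(\theta^1\in\mathcal B)+O(\rho)&\ge P(\mathcal H,\ \theta^0+\delta^0\in\mathcal B)\\&\ge\{1-O(\rho)\}P(\mathcal H,\ T_0,\ \theta^0\in\mathcal B\cap\mathcal K)\ \ge\ P(\theta^0\in\mathcal B)-O(\rho).\end{aligned}$$
Together with Lemma 6, this proves (2.2) when the errors have a density.

*General errors.* Take $a_0$ in the rescaled units. Replace each $\varepsilon_i$ with $|\varepsilon_i|\ge a_0$ by $\mathrm{sign}(\varepsilon_i)(a_0+E_i)$, where the $E_i$ are independent exponential variables. The new errors have a density. On the open convex set $\{\|h\|_\infty<a_0\}$, the old and new criteria differ by a constant. The new estimator lies in this set with probability $1-O(\rho)$. By convexity it is then also the lexicographically smallest minimizer of the old criterion. ∎

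**Proof of Theorem 2.** Here $\sigma=1$, and we return to the original parametrization. Form the first $s$ columns by repeating each row of the Sylvester–Hadamard matrix of order $s$ exactly $n_1=n/s$ times. Their entries equal one on the first $n_1$ rows. Their sum is $s$ on those rows and zero elsewhere.

For $j>s$, take $x_{2i-1,j}=-x_{2i,j}$ to be independent random signs. These columns are orthogonal to the first $s$. By the restricted isometry property of sign matrices (Baraniuk, Davenport, DeVore and Wakin (2008)), some realization satisfies the inequalities of (A4), with constants $1/2$ and $3/2$, up to rank $cn/\log\bar p$. This rank exceeds $d$ for large $n$. Let $\beta_{0j}\ge2\lambda/n$ for $j\le s$, and $\beta_{0j}=0$ otherwise.

Put $x=s\lambda/n$, $\bar x=x+x^2/6$ and
$$\mathcal B=\Big\{\beta:\ \mathrm{sign}(\beta)=\mathrm{sign}(\beta_0),\ \sum_{j\le s}(\beta_j-\beta_{0j})\ge-\bar x\Big\}.$$
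With probability tending to one, $\|X'g\|_\infty<\lambda$. On that event $\widetilde\beta$ has the correct signs, and $\widetilde\beta_j-\beta_{0j}=(x_j'g-\lambda)/n$ for $j\le s$. Hence $P(\widetilde\beta\in\mathcal B)=\Phi(\sqrt{n_1}x^2/6)-o(1)$.

If $\widehat\beta$ has the correct signs, the KKT conditions provide a subgradient $u\in[-1,1]^n$ with $x_j'u=\lambda$ for $j\le s$. Summing over $j$ gives $\sum_{i\le n_1}u_i=n_1x$, which is impossible for $x>1$. Suppose $x\le1$. On $\{\widehat\beta\in\mathcal B\}$ we have $u_i\le\mathrm{sign}(\varepsilon_i+\bar x)$ almost surely for $i\le n_1$. These signs have mean $1-e^{-\bar x}\le x-x^2/6$. Their variance is at most one and is bounded away from zero. By the Berry–Esseen theorem,
$$P(\widehat\beta\in\mathcal B)\le1-\Phi(\sqrt{n_1}x^2/6)+O(n_1^{-1/2}).$$
Since $n_1\to\infty$ and $n_1x^4=s^3\lambda^4/n^3$, the result follows. ∎

**Proof of Corollary 1.** By Theorem 1 it suffices to treat $\widetilde\beta$. When $\widetilde\beta$ is unique, the KKT conditions for sign recovery are, up to a null set, the two events in (i). These events are independent because $(I-P_S)g$ is independent of $X_S'g$. In (ii), some nondegenerate normal variable in the first event has a mean of absolute value at least $\lambda$, so that event has probability at most $1/2$. Part (iii) is the explicit solution of (1.3). ∎

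**Proof of Corollary 2.** By (5.4), given $(A,\eta)$ with $|A|<d$, the vector $\widetilde\beta_A$ has the law $N(\beta^A-\sigma\lambda\Omega\eta,\sigma^2\Omega)$ restricted to its orthant. The pivot computed from $\widetilde\beta$ with the true $\sigma$ is therefore conditionally uniform, as in Lee et al. (2016). Theorem 1 transfers this to $\widehat\beta$. It remains to show that using $\widehat\sigma$ changes the pivot by $o_P(1)$. We may assume that $\widehat\theta\in\Theta$.

Regard $\widehat f$ as a function of $\theta\in\Theta$. Its bias is at most $C(n^{-1/4}+\|h\|/\sqrt n)$, and its variance at $\theta_0$ is at most $Cn^{-3/4}$. By Lemma 1(d), with $L=Cn^{-1/2}$ and $R\lesssim\sqrt{kK}$, the supremum of its centered increments has expectation $\lesssim K/\sqrt n$. Let $\varrho=|\widehat\sigma/\sigma-1|$. Up to a power of $1/\kappa$,
$$\varrho\sqrt K=O_P\big(\sqrt K\,n^{-1/4}+K^{3/2}n^{-1/2}\big)=O_P(\rho^{1/2}+t\rho).$$

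Standardize so that the truncated law with the true $\sigma$ is $N(0,1)$ restricted to an interval. We have
$$\lambda|(\Omega\eta)_j|/\sqrt{\Omega_{jj}}\le\lambda\sqrt{\eta'\Omega\eta}\lesssim\sqrt K\qquad\text{and}\qquad\|h\|\lesssim\sqrt K.$$
So the observed point, and hence the mode $x_0$ of the truncated law, has absolute value $\lesssim\sqrt K$. Under this law, $|x-x_0|$ is stochastically dominated by a half-normal variable.

Replacing $\sigma$ by $\widehat\sigma$ leaves the interval unchanged. Apart from an additive constant, it changes the log density by a term $\lesssim\varrho(\sqrt K|x-x_0|+|x-x_0|^2)$. When $\varrho\sqrt K$ is small, the two truncated laws thus differ by $\lesssim\varrho\sqrt K$ in total variation. With $q$ chosen large enough, this is $o_P(1)$ whenever $t\Delta_n\to0$. ∎
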